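\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}^m}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\dbar}{\overline{\partial}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title[Minimal variance of random zeros]{Minimal variance of linear statistics of\\ zeros of random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the fluctuations of zeros of Gaussian random polynomials on $\C$ can be reduced by letting the weight vary with the degree $n$ while the limiting zero distribution is kept fixed. For zero divisors the answer is no. The variance of Sodin--Tsirelson and Shiffman--Zelditch is a sharp asymptotic lower bound for smooth linear statistics in the bulk of continuous weights with uniform bounds on size and growth and a positive lower curvature bound. The same holds for arbitrary Gaussian holomorphic functions whose long range correlations are negligible. If the bound is finite and attained, then the statistic is asymptotically normal, and the covariance kernels have the Bargmann--Fock scaling limit, in measure on the set where $dd^c$ of the test form is non-zero. We determine the weights for which this happens. In every codimension $p\geq2$ the answer is yes for certain test forms: weights oscillating at the scale $n^{-1/2}$ lower the variance.
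\end{abstract}

\maketitle

\section{Introduction}

Fix $\epsilon_0>0$ and $R_0>1$, and let $\varphi_n:\C\to\mathbb{R}$ be continuous weights with
\begin{equation}\label{growth}
\varphi_n(z)\geq(1+\epsilon_0)\log|z|\quad\text{for } |z|\geq R_0.
\end{equation}
The polynomials of degree at most $n$ form a Hilbert space $\pn$ under the norm
$$\|f\|_n^2=\int_{\C}|f|^2e^{-2n\varphi_n}dV,$$
where $dV$ is Lebesgue measure. An orthonormal basis $\{P^n_j\}$ and independent standard complex Gaussians $c_j$ give the \textit{Gaussian random polynomial} $f_n=\sum_jc_jP_j^n$. Its covariance is the Bergman kernel $K_n(z,w)=\sum_jP^n_j(z)\overline{P^n_j(w)}$, and we put
\begin{equation}\label{rho}
\rho_n(z,w):=\frac{K_n(z,w)}{\sqrt{K_n(z,z)K_n(w,w)}},\qquad u_n(z):=\frac1{2n}\log K_n(z,z).
\end{equation}
With $dd^c=\frac i\pi\partial\dbar$, the expected zero current is $\E[Z_{f_n}]=n\,dd^cu_n$. Let $\Phi$ be a real $(m-1,m-1)$ form with compactly supported $\mathscr{C}^2$ coefficients, and write $dd^c\Phi=\psi\,dV$. We always assume that $\psi\not\equiv0$. The associated \textit{linear statistic} is
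$$\mathcal{Z}_n^\Phi:=\langle[Z_{f_n}],\Phi\rangle=\int\psi\log|f_n|\,dV.$$

For the classical ensembles in one variable, the variance of $\mathcal{Z}_n^\Phi$ was computed by Forrester and Honner \cite{FH} and by Sodin and Tsirelson \cite{ST}, who also proved a central limit theorem (CLT). In the flat case it is asymptotic to $\frac{\zeta(3)}{16\pi n}\|\Delta\Phi\|_2^2$. Shiffman and Zelditch \cite{SZ2} extended both results to powers of a positive line bundle, where the constant becomes $\zeta(m+2)$. Bayraktar \cite{Bay} let the weight depend on the degree. He proved a CLT in the bulk, assuming mainly that the curvature of $\varphi_n$ lies between two positive constants and that the third derivatives are $o(\sqrt n/\log^3n)$. Bojnik and G\"uny\"uz \cite{BG} obtained a version for sequences of line bundles.

Once the weight may vary, many different ensembles have the same limiting zero distribution. This raises an extremal problem. \textit{Which of them has the smallest fluctuations? In particular, can a well chosen microstructure in $\varphi_n$ make the zeros more rigid than they are for a single weight?}

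To state the answer, let $T=\frac i\pi\sum T_{jk}\,dz_j\wedge d\bar z_k$ be a positive closed current on a domain $U\supset\supp\Phi$. Let $H(z)$ be the matrix of densities of the absolutely continuous parts of the measures $T_{jk}$. We write $H_z(v,w)=\sum H_{jk}(z)v_j\bar w_k$ and $H_z(v)=H_z(v,v)$, and we set
\begin{equation}\label{sigma}
E:=\{\psi\neq0\},\qquad b:=\Big(\frac2\pi\Big)^m\det H,\qquad
\sigma^2:=\frac{\zeta(m+2)}4\int_E\frac{\psi^2}{b}\,dV\in(0,\infty].
\end{equation}
For a smooth positive form $T$ this is the constant of \cite{ST,SZ2}. Two properties of a point $z\in U$ will play a role. The first says that the weights have no microstructure at $z$:
\begin{equation}\label{flat}
dd^c_v\Big[n\varphi_n\Big(z+\frac v{\sqrt n}\Big)\Big]\to dd^c_vH_z(v)\quad\text{weakly on }\C.
\end{equation}
The second is the \textit{Bargmann--Fock scaling limit}: there are holomorphic polynomials $g_n$ with
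\begin{equation}\label{BF}
K_n\Big(z+\frac v{\sqrt n},z+\frac w{\sqrt n}\Big)e^{-g_n(v)-\overline{g_n(w)}}\to e^{2H_z(v,w)}\quad\text{locally uniformly}.
\end{equation}
We say that such a property holds \textit{in measure on $E$} if every subsequence has a further subsequence along which it holds for almost every $z\in E$. Finally, $\varphi_n^e$ denotes the equilibrium potential, that is, the largest plurisubharmonic (psh) function of the Lelong class lying below $\varphi_n$ (see \cite[Appendix B]{SaT}).

\begin{thm}\label{A}
Let $\varphi_n$ be continuous weights satisfying \eqref{growth}, and let $U\subset\{|z|<R_0\}$ be a domain containing $\supp\Phi$. Assume that
\begin{itemize}
\item[(1)] $\sup_n\max_{|z|\leq R_0}|\varphi_n(z)|<\infty$;
\item[(2)] $\varphi_n^e=\varphi_n$ on $U$, and $\varphi_n-c|z|^2$ is psh on $U$ for some $c>0$ independent of $n$;
\item[(3)] $\varphi_n\to\varphi$ in $L^1_{loc}(U)$.
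\end{itemize}
Define $\sigma^2$ by \eqref{sigma} with $T=dd^c\varphi$. Then
\begin{equation}\label{main}
\liminf_{n\to\infty}n^m\Var[\mathcal{Z}_n^\Phi]\geq\sigma^2.
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] $n^m\Var[\mathcal{Z}_n^\Phi]\to\sigma^2$;
\item[(b)] the weights satisfy \eqref{flat} in measure on $E$;
\item[(c)] the Bergman kernels satisfy \eqref{BF} in measure on $E$.
\end{itemize}
If they hold, then $n^{m/2}(\mathcal{Z}_n^\Phi-\E\mathcal{Z}_n^\Phi)\to\mathcal{N}(0,\sigma^2)$ in distribution.
\end{thm}

Given (1) and (2), assumption (3) holds along a subsequence, and the theorem applies to subsequences. A single weight satisfies (b) by the Lebesgue differentiation theorem, so the bound is sharp. If the third derivatives of $\varphi_n$ are $o(\sqrt n)$, then (b) says that the complex Hessians of $\varphi_n$ converge to $H$ in measure on $E$.

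The lower bound does not require the covariance to be a Bergman kernel. Consider any \textit{Gaussian holomorphic functions} $f_n=\sum_jc_jF_{n,j}$ on a domain $U\subset\C$, where $F_n=(F_{n,j})_j:U\to\ell^2$ is holomorphic and not identically zero. We use the notation \eqref{rho} with $K_n(z,w)=\langle F_n(z),F_n(w)\rangle$.

\begin{thm}\label{B}
Let $f_n$ be Gaussian holomorphic functions on $U\supset\supp\Phi$ such that $\frac1n\E[Z_{f_n}]\to T$ weakly. Assume that for every $\delta>0$
\begin{equation}\label{dec}
n^m\iint_{\{z,w\in E,\ |z-w|>\delta\}}|\rho_n(z,w)|^2\,dV(z)dV(w)\to0.
\end{equation}
Then \eqref{main} holds. If $n^m\Var[\mathcal{Z}_n^\Phi]\to\sigma^2<\infty$, then \eqref{BF} holds in measure on $E$ and $n^{m/2}(\mathcal{Z}_n^\Phi-\E\mathcal{Z}_n^\Phi)\to\mathcal{N}(0,\sigma^2)$ in distribution.
\end{thm}

Thus the Bargmann--Fock ensemble is singled out by an extremal property, and minimality of the variance of one statistic forces both local universality and the CLT. It is not enough to assume that the left side of \eqref{dec} is bounded (Remark \ref{sharp}).

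In higher codimension the conclusion changes. Let $f_n^1,\dots,f_n^p$ be independent copies of the random polynomial $f_n$. For a real $(m-p,m-p)$ test form $\Phi$ put
$$\mathcal{Z}_{n,p}^\Phi:=\langle[Z_{f_n^1}]\wedge\dots\wedge[Z_{f_n^p}],\Phi\rangle.$$
The natural scale of its variance is $n^{2p-2-m}$ \cite{SZ2,Guo}.

\begin{thm}\label{Cthm}
Let $2\leq p\leq m$, and let $\Phi$ be a smooth real $(m-p,m-p)$ form with compact support in the unit ball $\mathbb{B}$. Assume that at some point, in suitable unitary coordinates, $dd^c\Phi$ is a non-zero multiple of
$$\alpha_0:=i(dz_1\wedge d\bar z_2+dz_2\wedge d\bar z_1)\wedge\bigwedge_{j>p}i\,dz_j\wedge d\bar z_j.$$
Then there are smooth weights $\varphi_n=\frac12|z|^2+O(\frac1n)$, depending on $\Phi$, for which
$$\lim_{n\to\infty}n^{m+2-2p}\Var[\mathcal{Z}_{n,p}^\Phi]$$
exists and is strictly smaller than the same limit for the single weight $\frac12|z|^2$. For large $n$ these weights satisfy \eqref{growth} and (1)--(3) with $U=\mathbb{B}$. Moreover, $\frac14dd^c|z|^2\leq dd^c\varphi_n\leq dd^c|z|^2$ for large $n$, and the third derivatives of $\varphi_n$ are $O(\sqrt n)$.
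\end{thm}

Such test forms exist for all $2\leq p\leq m$: cut off $\re(z_1\bar z_2)\bigwedge_{j>p}i\,dz_j\wedge d\bar z_j$. For two polynomials on $\mathbb{C}^2$, the assumption says that $\Delta\Phi$ vanishes at some point where $dd^c\Phi$ does not.

In \cite{ST,SZ2,Bay,BG}, and in the recent work of Guo \cite{Guo} on the CLT in every codimension, information on the fluctuations is deduced from asymptotics like \eqref{BF}. Theorem \ref{B} goes in the opposite direction. The earlier bounds that do not rely on such asymptotics concern the order of the variance in one variable. The closest work is that of Buckley, Massaneda and Ortega-Cerd\`a \cite{BMO}. For a single doubling weight they estimate the variance of smooth statistics up to multiplicative constants, and they prove a CLT when the weight is locally flat. For the number of zeros, general lower bounds are due to Feldheim \cite{Fel} for stationary functions in a strip and to Kiro and Nishry \cite{KN} for Gaussian Taylor series. To our knowledge, the sharp bound, its equality case and its failure in higher codimension are new. The equality case is related to Calabi rigidity, by which the expected zero current determines the law of the zeros \cite{So}. In Theorem \ref{B} only the weak limit of that current is known, together with the asymptotics of one variance.

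In \S2 we prove the Bergman kernel estimates and show that \eqref{flat} and \eqref{BF} are equivalent. Theorems \ref{A} and \ref{B} are proved in \S3, and Theorem \ref{Cthm} in \S4.

\section{Bergman kernel asymptotics for rough weights}

In this section the weights satisfy \eqref{growth} and assumptions (1) and (2) of Theorem \ref{A}. Constants $C$ do not depend on $n$. In terms of the Bergman function $B_n(z):=K_n(z,z)e^{-2n\varphi_n(z)}$, the reproducing property reads
\begin{equation}\label{rep}
\int_{\C}|\rho_n(z,w)|^2B_n(w)\,dV(w)=1.
\end{equation}
For a ball $W$, let $\|g\|_{n,W}^2=\int_W|g|^2e^{-2n\varphi_n}dV$, and let $K_n^W(z)$ be the supremum of $|g(z)|^2$ over holomorphic $g$ on $W$ with $\|g\|_{n,W}\leq1$. The next result is a localization estimate of H\"ormander's type. The use of $\varphi_n^e$ in the auxiliary weight follows Berman \cite{Ber} and Bayraktar \cite{Bay}.

\begin{thm}\label{loc}
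There are constants $C,r_0,n_0$ such that, whenever $n\geq n_0$, $r\geq r_0$ and $W:=B(z,r/\sqrt n)\Subset U$,
\begin{gather}
K_n(z,z)\leq K_n^W(z)\leq(1+C/r)K_n(z,z),\label{loc1}\\
B_n(z)\geq n^m/C,\label{loc2}\\
\int_{\C\setminus W}|\rho_n(z,w)|^2B_n(w)\,dV(w)\leq C/r.\label{loc3}
\end{gather}
\end{thm}

\begin{proof}
Let $0\leq\chi\leq1$ be smooth, supported in $B(0,1)$ and equal to $1$ on $B(0,\frac12)$. Put $\chi_W(w)=\chi(\sqrt n(w-z)/r)$, $a=(m+1)/\epsilon_0$ and
$$\Psi(w):=2(n-a)\varphi_n^e(w)+(a+m+1)\log(1+|w|^2)+2m\chi_W(w)\log\frac{\sqrt n|w-z|}r.$$
The last term is non-positive, and its complex Hessian is bounded below by $-Cn/r^2$. So for large $n_0$ and $r_0$, the function $\Psi$ is strictly psh on $\C$ and its complex Hessian is at least $cn$ on $U$. By \eqref{growth}, (1) and (2),
$$\Psi\leq2n\varphi_n+C\ \text{ on }\C,\qquad\Psi\geq2n\varphi_n-C\ \text{ on }\supp\dbar\chi_W.$$

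Let $g$ be holomorphic on $W$ with finite norm. By the $L^2$ estimate \cite[Th\'eor\`eme 5.1]{Dem82}, there is a solution of $\dbar h=g\,\dbar\chi_W$ with
$$C^{-1}\|h\|_n^2\leq\int|h|^2e^{-\Psi}dV\leq\frac Cn\int|g\,\dbar\chi_W|^2e^{-\Psi}dV\leq\frac{C'}{r^2}\|g\|_{n,W}^2.$$
Near $z$ the function $h$ is holomorphic and $e^{-\Psi}$ is not integrable, so $h(z)=0$. Since $\Psi\leq(n+m+1)\log(1+|w|^2)+O(1)$ for fixed $n$, the entire function $P=\chi_Wg-h$ belongs to $\pn$. Thus
\begin{equation}\label{ext}
P\in\pn,\qquad P(z)=g(z),\qquad\|P-\chi_Wg\|_n\leq\frac Cr\|g\|_{n,W}.
\end{equation}
This gives the second inequality in \eqref{loc1}, and the first follows by restriction. The Ohsawa--Takegoshi theorem \cite{OT} for extension from a point gives $K_n^W(z)\geq C^{-1}(n/r^2)^me^{2n\varphi_n(z)}$. Taking $r=r_0$ we obtain \eqref{loc2}.

Finally, apply \eqref{ext} to $g=K_n(\cdot,z)$, for which $\|g\|_n^2=K_n(z,z)$. Then
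$$K_n(z,z)=P(z)=\langle P,g\rangle_n\leq\|g\|_{n,W}^2+\frac CrK_n(z,z),$$
which is \eqref{loc3}.
\end{proof}

\begin{cor}\label{cor}
Let $X\subset U$ be compact. For $n\geq n_0$, $z\in X$ and $r_0\leq r<\sqrt n\operatorname{dist}(X,\partial U)$,
\begin{equation}\label{tail}
n^m\int_{\{w\in X:\,|w-z|>r/\sqrt n\}}|\rho_n(z,w)|^2\,dV(w)\leq C/r.
\end{equation}
In particular \eqref{dec} holds. Under assumption (3), $u_n\to\varphi$ in $L^1_{loc}(U)$.
\end{cor}

\begin{proof}
The estimate \eqref{tail} follows from \eqref{loc2} and \eqref{loc3}. By \eqref{loc2}, $u_n\geq\varphi_n$ on $X$ for large $n$. Let $M_\delta$ denote averaging over balls of a small radius $\delta$. If $f\in\pn$ and $\|f\|_n=1$, then subharmonicity and the concavity of the logarithm give
$$\log|f|^2\leq M_\delta\log(|f|^2e^{-2n\varphi_n})+2nM_\delta\varphi_n\leq C_\delta+2nM_\delta\varphi_n.$$
Hence $u_n\leq M_\delta\varphi_n+C_\delta/n$ on $X$. Let $n\to\infty$ and then $\delta\to0$.
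\end{proof}

For the rest of this section, $H$ is a fixed positive definite Hermitian form on $\C$ and $b=(2/\pi)^m\det H$, so that $\int e^{-2H(v)}dV(v)=1/b$. The following lemma is standard. Its second part is the polarization argument used in \cite{So,Ber,Bay}.

\begin{lem}\label{pot}
Consider functions defined on balls which exhaust $\C$.
\begin{itemize}
\item[(i)] If $\phi_n$ are psh and $dd^c\phi_n\to dd^cH$ weakly, then there are holomorphic polynomials $g_n$ with $\phi_n-\re g_n\to H$ in $L^1_{loc}$.
\item[(ii)] Let $F_n$ be holomorphic maps into $\ell^2$. Then $dd^c\log\|F_n\|\to dd^cH$ weakly if and only if there are holomorphic polynomials $g_n$ with $\langle F_n(v),F_n(w)\rangle e^{-g_n(v)-\overline{g_n(w)}}\to e^{2H(v,w)}$ locally uniformly.
\end{itemize}
\end{lem}

\begin{proof}
(i) By a diagonal argument it suffices to work on one ball $B(0,R)$. Let $\chi$ be a cut-off function equal to $1$ on $B(0,2R)$. The measures $\chi\Delta(\phi_n-H)$ have bounded variation and tend weakly to zero, so their Newtonian potentials tend to zero in $L^1_{loc}$. Subtracting these potentials from $\phi_n-H$ leaves harmonic functions $h_n$ on $B(0,2R)$ with $dd^ch_n\to0$. The coefficients of $dd^ch_n$ are harmonic, so this convergence is locally uniform.

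Expand $h_n$ in harmonic polynomials of bidegree $(j,k)$, which are orthogonal in $L^2(B(0,R))$. The operator $L=\sum v_\mu\bar v_\nu\,\partial^2/\partial v_\mu\partial\bar v_\nu$ multiplies the $(j,k)$ component by $jk$. Therefore the $L^2$ distance from $h_n$ to the real parts of holomorphic polynomials is at most $\|Lh_n\|_2$, which tends to zero.

(ii) Suppose that the currents converge, and apply (i) to $\phi_n=\log\|F_n\|$. By the sub-mean value inequality the normalized kernels are locally bounded. They are holomorphic in $(v,\bar w)$, so they form a normal family. Every limit agrees with $e^{2H(v,w)}$ on the diagonal and hence everywhere. For the converse, restrict to the diagonal and take logarithms.
\end{proof}

We shall use the following case of a theorem of Demailly and Koll\'ar \cite[Theorem 0.2]{DK}: if psh functions $\phi_n$ converge in $L^1_{loc}$ to a locally bounded psh function $\phi$, then $e^{-2\phi_n}\to e^{-2\phi}$ in $L^1_{loc}$.

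\begin{thm}\label{equiv}
Let $z\in U$. Along any subsequence, the properties \eqref{flat} and \eqref{BF}, with $H$ in place of $H_z$, are equivalent.
\end{thm}

\begin{proof}
Put
$$\phi_n(v)=n\varphi_n\Big(z+\frac v{\sqrt n}\Big),\qquad\ell_n(v)=nu_n\Big(z+\frac v{\sqrt n}\Big)-\frac m2\log n,\qquad\beta_n=e^{2(\ell_n-\phi_n)}.$$
Thus $\beta_n(v)=n^{-m}B_n(z+v/\sqrt n)$. We may subtract the real part of the same holomorphic polynomial from $\phi_n$ and $\ell_n$.

Assume \eqref{flat}. By Lemma \ref{pot} we may suppose that $\phi_n\to H$ in $L^1_{loc}$. Then $\phi_n\leq H+o(1)$ locally uniformly by Hartogs' lemma, and $e^{-2\phi_n}\to e^{-2H}$ in $L^1_{loc}$. By \eqref{loc1}, $e^{2\ell_n(v)}$ differs by a factor at most $1+C/r$ from
$$k_{n,r}(v):=\sup_g\frac{|g(v)|^2}{\int_{B(v,r)}|g|^2e^{-2\phi_n}dV},$$
where $g$ runs over the non-zero holomorphic functions on $B(v,r)$. Apply the sub-mean value inequality to $|ge^{-2H(\cdot,v)}|^2$ for an upper bound, and take $g=e^{2H(\cdot,v)}$ for a lower bound. This gives
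$$k_{n,r}(v)\to e^{2H(v)}\Big/\int_{B(0,r)}e^{-2H}dV$$
locally uniformly. Letting $r\to\infty$ we find $\ell_n\to H+\frac12\log b$ locally uniformly. Now \eqref{BF} follows from Lemma \ref{pot}(ii).

Conversely, assume \eqref{BF}. We may suppose that $\ell_n\to H$ locally uniformly. The rescaled functions $|\rho_n|^2$ converge locally uniformly to $e^{-2H(v-w)}$. By \eqref{rep}, $\beta_n$ is bounded in $L^1_{loc}$, and by \eqref{loc2} it is bounded away from zero on compact sets. Hence $\phi_n=\ell_n-\frac12\log\beta_n$ is bounded in $L^1_{loc}$. Take any subsequence along which $\phi_n\to\phi$ in $L^1_{loc}$ and almost everywhere, and $\beta_ndV\to\mu$ weakly. By \eqref{rep} and \eqref{loc3},
$$\int e^{-2H(v-w)}d\mu(w)=1\quad\text{for all }v\in\C.$$
In particular $\mu$ is tempered, and the Fourier transform shows that $\mu=b\,dV$. Fatou's lemma gives $e^{2(H-\phi)}\leq b$, so the psh function $\phi$ is locally bounded. By the Demailly--Koll\'ar theorem, $\beta_n\to e^{2(H-\phi)}$ in $L^1_{loc}$. Therefore $\phi=H-\frac12\log b$. This holds for every limit $\phi$, which proves \eqref{flat}.
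\end{proof}

\section{Minimal variance of random zeros}

Let $f_n$ be as in Theorem \ref{B}, and put $\xi_n(z)=f_n(z)/\sqrt{K_n(z,z)}$, which is defined for almost every $z$. Let $L_k$ be the Laguerre polynomials. We recall from \cite{ST,NS} that
\begin{equation}\label{lag}
\begin{gathered}
\log|\xi_n|-\E\log|\xi_n|=-\sum_{k\geq1}\frac{L_k(|\xi_n|^2)}{2k},\\
\E\big[L_k(|\xi_n(z)|^2)L_l(|\xi_n(w)|^2)\big]=\delta_{kl}|\rho_n(z,w)|^{2k}.
\end{gathered}
\end{equation}
The $k$-th term of the series lies in the Wiener chaos of order $2k$. With $\Li_2(x)=\sum_{k\geq1}x^k/k^2$, define
$$Q_n(a,a'):=\frac{n^m}4\iint a(z)a'(w)\Li_2(|\rho_n(z,w)|^2)\,dV(z)dV(w),\qquad Q_n(a):=Q_n(a,a).$$
This form is positive semi-definite, its kernel is non-negative, and $n^m\Var[\mathcal{Z}_n^\Phi]=Q_n(\psi)$.

The function $G(t):=\frac14\Li_2(e^{-2t})$ is continuous on $[0,\infty]$, and it is strictly decreasing and strictly convex on $[0,\infty)$. Termwise integration gives
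\begin{equation}\label{intG}
\int_{\C}G(H_z(v))\,dV(v)=\frac{\zeta(m+2)}{4b(z)},
\end{equation}
where both sides are infinite if $b(z)=0$. We shall compare $H_z(v)$ with
$$h_n(z,v):=-\log\Big|\rho_n\Big(z,z+\frac v{\sqrt n}\Big)\Big|\geq0.$$
The main observation is that circle averages of $h_n$ are dominated by a \textit{linear} functional of the expected zero current. Such a bound survives weak limits.

Write $T_n=dd^cu_n$. For $v\in\C$ let $T(v)$ be the positive measure $\sum T_{jk}v_j\bar v_k$, whose absolutely continuous part has density $H_z(v)$, and define $T_n(v)$ likewise. Let $\kappa_v$ be the image under $\lambda\mapsto\lambda v$ of the probability measure with density $\frac2\pi\log\frac1{|\lambda|}$ on the unit disc. We denote by $d\theta$ the normalized Haar measure of $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$, and we fix an open set $U'$ with $\supp\Phi\subset U'\Subset U$.

\begin{lem}\label{jensen}
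Let $v\in\C$. For large $n$, the measure $T_n(v)*\kappa_{v/\sqrt n}$ has a density $d_n(\cdot,v)$ on $U'$, and
\begin{equation}\label{key}
\int_{\mathbb{T}}h_n(z,e^{i\theta}v)\,d\theta\leq d_n(z,v)\quad\text{for almost every }z\in U'.
\end{equation}
Moreover, $d_n(\cdot,v)\,dV\to T(v)$ weakly on $U'$.
\end{lem}

\begin{proof}
Jensen's formula on complex lines shows that the density is
$$d_n(z,v)=n\int_{\mathbb{T}}u_n\Big(z+\frac{e^{i\theta}v}{\sqrt n}\Big)d\theta-nu_n(z).$$
This is immediate for smooth functions and follows in general by regularization. On the other hand,
$$h_n(z,\lambda v)=nu_n(z)+nu_n\Big(z+\frac{\lambda v}{\sqrt n}\Big)-\log\Big|K_n\Big(z+\frac{\lambda v}{\sqrt n},z\Big)\Big|.$$
The last logarithm is subharmonic in $\lambda$ and equals $2nu_n(z)$ at $\lambda=0$. This gives \eqref{key}. The final assertion holds because $T_n\to T$ and the supports of $\kappa_{v/\sqrt n}$ shrink to the origin.
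\end{proof}

The second ingredient is a classical lower semicontinuity argument with Young measures (see \cite{Ped}).

\begin{lem}\label{young}
Let $\mu$ be a finite positive measure on $U'$ whose absolutely continuous part has density $h$. Let $y_n\geq0$ be measurable functions on $U'\times\mathbb{T}$ with
$$\limsup_n\iint\chi(z)y_n(z,\theta)\,d\theta\,dV(z)\leq\int\chi\,d\mu\quad\text{for all }0\leq\chi\in\mathscr{C}_c(U').$$
Then for every bounded measurable $a\geq0$ on $U'$,
$$\liminf_n\iint a\,G(y_n)\,d\theta\,dV\geq\int a\,G(h)\,dV.$$
If the integrals on the left converge to the right side, then $y_n\to h$ in measure on $\{a>0\}\times\mathbb{T}$. This is the case, in particular, if $(h-y_n)_+\to0$ in measure on that set.
\end{lem}

\begin{proof}
Every subsequence has a further subsequence which generates a Young measure. That is, there are probability measures $\nu_z$ on $[0,\infty]$ with
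$$\iint F(z,y_n(z,\theta))\,d\theta\,dV(z)\to\iint F(z,t)\,d\nu_z(t)\,dV(z)$$
for all bounded $F$ which are measurable in $z$ and continuous in $t\in[0,\infty]$. Take $F=\chi(z)\min(t,M)$ and let $M\to\infty$. We obtain $(\int t\,d\nu_z)\,dV\leq\mu$, so $\int t\,d\nu_z\leq h(z)$ almost everywhere. Consequently
$$\int G\,d\nu_z\geq G\Big(\int t\,d\nu_z\Big)\geq G(h(z)),$$
with equality throughout only if $\nu_z$ is the point mass at $h(z)$. The first assertion follows by taking $F=aG$, and the second by taking $F=\mathbf{1}_{\{a>0\}}\min(1,|t-h|)$. For the last one, use $G(y_n)\leq G(\min(y_n,h))$ and dominated convergence.
\end{proof}

For the CLT we use the following form of the fourth moment theorem.

\begin{thm}[{\cite[Theorem 6.3.1]{NP}}]\label{chaos}
Let $S_n=\sum_{l\geq1}I_l(s_{n,l})$ be Wiener chaos expansions. Assume that $\Var I_l(s_{n,l})\to\sigma_l^2$ for each $l$, that $\sum\sigma_l^2<\infty$, and that $\sup_n\sum_{l>L}\Var I_l(s_{n,l})\to0$ as $L\to\infty$. Assume also that the contractions satisfy $\|s_{n,l}\otimes_js_{n,l}\|\to0$ for $0<j<l$. Then $S_n\to\mathcal{N}(0,\sum\sigma_l^2)$ in distribution.
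\end{thm}

\begin{proof}[Proof of Theorem \ref{B}]
\textbf{Step 1: the lower bound.} For $\epsilon\geq0$ put $\psi_\epsilon=\operatorname{sgn}(\psi)(|\psi|-\epsilon)_+$. Fix $\epsilon>0$, and choose $\delta>0$ so that $|\psi(z)-\psi(w)|<\epsilon$ when $|z-w|\leq\delta$. For such pairs, both $\psi_\epsilon(z)\psi_\epsilon(w)$ and $\psi_\epsilon(z)(\psi-\psi_\epsilon)(w)$ are non-negative. The remaining pairs contribute $o(1)$, by \eqref{dec} and the inequality $\Li_2(x)\leq2x$. Hence
\begin{equation}\label{split}
Q_n(\psi)\geq Q_n(|\psi_\epsilon|)+Q_n(\psi-\psi_\epsilon)-o(1).
\end{equation}
Let $\mathcal{R}_n(\epsilon,R)\geq0$ be the contribution of the region $|z-w|>R/\sqrt n$ to $Q_n(|\psi_\epsilon|)$, and put
\begin{align*}
A_n^\epsilon(v)&:=\iint\psi_\epsilon(z)^2G(h_n(z,e^{i\theta}v))\,d\theta\,dV(z),\\
A^\epsilon(v)&:=\int\psi_\epsilon(z)^2G(H_z(v))\,dV(z).
\end{align*}
Substitute $w=z+v/\sqrt n$. Since $G$ is bounded and $\psi_\epsilon$ is uniformly continuous,
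$$Q_n(|\psi_\epsilon|)=\int_{|v|\leq R}A_n^\epsilon\,dV+\mathcal{R}_n(\epsilon,R)+o(1).$$
Lemmas \ref{jensen} and \ref{young} give $\liminf A_n^\epsilon(v)\geq A^\epsilon(v)$ for every $v$. So $(A^\epsilon-A_n^\epsilon)_+\to0$ in $L^1_{loc}$ by dominated convergence. With $\sigma^2_{\epsilon,R}:=\int_{|v|\leq R}A^\epsilon dV$ we arrive at
\begin{equation}\label{master}
Q_n(\psi)\geq\sigma^2_{\epsilon,R}+\int_{|v|\leq R}|A_n^\epsilon-A^\epsilon|\,dV+\mathcal{R}_n(\epsilon,R)+Q_n(\psi-\psi_\epsilon)-o(1).
\end{equation}
By \eqref{intG} and monotone convergence, $\sigma^2_{\epsilon,R}\uparrow\sigma^2$ as $\epsilon\downarrow0$ and $R\uparrow\infty$. This proves \eqref{main}.

From now on we assume that $Q_n(\psi)\to\sigma^2<\infty$. Then $H(z)$ is positive definite for almost every $z\in E$. Also, each of the three non-negative terms following $\sigma^2_{\epsilon,R}$ in \eqref{master} has upper limit at most $\sigma^2-\sigma^2_{\epsilon,R}$.

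\medskip
\textbf{Step 2: the scaling limit.} Since $|A_n^\epsilon-A_n^0|+|A^\epsilon-A^0|\leq C\epsilon$, it follows that $A_n^0\to A^0$ in $L^1_{loc}(\C)$. Given a subsequence, pass to a further one along which $A_n^0(v)\to A^0(v)$ for all $v$ in a set $\Gamma$ of full measure.

For $v\in\Gamma$, Lemma \ref{young} shows that $h_n(z,e^{i\theta}v)\to H_z(v)$ in measure on $E\times\mathbb{T}$. The function $z\mapsto H_z(v)$ is integrable on $E$. So \eqref{key} and dominated convergence give
\begin{equation}\label{onesided}
\int_E\big(H_z(v)-d_n(z,v)\big)_+dV(z)\to0,\qquad v\in\Gamma.
\end{equation}

Almost every $v$ satisfies $v/l\in\Gamma$ for all integers $l\geq1$. Fix such a $v$, a compact set $X\subset E$, and a function $0\leq\eta\in\mathscr{C}_c^\infty(\C)$ with integral one. Put $\eta_n(z)=n^m\eta(\sqrt nz)$. The function $l^2d_n(\cdot,v/l)$ is the density of $T_n(v)*\kappa_{v/(l\sqrt n)}$. Apply \eqref{onesided} to $v/l$ and convolve with $\eta_n$. Since $H*\eta_n\to H$ in $L^1_{loc}$, we get
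$$\int_X\big(H_z(v)-(T_n(v)*\kappa_{v/(l\sqrt n)}*\eta_n)(z)\big)_+dV(z)\to0.$$
The measures $T_n(v)$ have locally bounded mass, and $\|\kappa_{v/(l\sqrt n)}*\eta_n-\eta_n\|_{L^1}\leq C/l$ uniformly in $n$. Letting $l\to\infty$, we obtain $(H_z(v)-T_n(v)*\eta_n)_+\to0$ in $L^1(X)$. By the last assertion of Lemma \ref{young}, $T_n(v)*\eta_n\to H_z(v)$ in measure on $X$, and hence on $E$.

The admissible vectors $v$ are dense, so the matrices $(v_j\bar v_k)$ span all Hermitian matrices. Thus $(T_n)_{jk}*\eta_n\to H_{jk}$ in measure on $E$. The value of this convolution at $z$ is the $(j,k)$ entry of the complex Hessian of $v\mapsto nu_n(z+v/\sqrt n)$, tested against $\eta(-v)$. Weak convergence of positive currents can be checked on countably many such $\eta$. So along a further subsequence
$$dd^c_v\big[nu_n(z+v/\sqrt n)\big]\to dd^c_vH_z(v)\quad\text{for almost every }z\in E.$$
By Lemma \ref{pot}(ii), this is \eqref{BF}.

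\medskip
\textbf{Step 3: asymptotic normality.} By \eqref{split} and \eqref{master}, we can choose $\epsilon_n\to0$ and $R_n\to\infty$ so slowly that $R_n=O(\log n)$ and, with $a_n=\psi_{\epsilon_n}$,
$$\mathcal{R}_n(\epsilon_n,R_n)\to0,\qquad Q_n(\psi-a_n)\to0,\qquad Q_n(|a_n|)\leq C.$$
It suffices to prove the CLT for $S_n=n^{m/2}\int a_n(\log|\xi_n|-\E\log|\xi_n|)\,dV$, whose variance tends to $\sigma^2$.

Let $\mathcal{A}_n$ be the self-adjoint operator on $L^2(E)$ with kernel $n^{m/2}|a_n(z)a_n(w)|^{1/2}|\rho_n(z,w)|$. Since $x\leq\Li_2(x)$, its Hilbert--Schmidt norm satisfies $\|\mathcal{A}_n\|_{HS}^2\leq4Q_n(|a_n|)\leq C$. Estimate the part $|z-w|\leq R_n/\sqrt n$ of the kernel by Schur's test, and the rest by its Hilbert--Schmidt norm. This gives
$$\|\mathcal{A}_n\|\leq CR_n^{2m}n^{-m/2}+2\mathcal{R}_n(\epsilon_n,R_n)^{1/2}\to0.$$
Hence $\operatorname{tr}\mathcal{A}_n^4\leq\|\mathcal{A}_n\|^2\|\mathcal{A}_n\|_{HS}^2\to0$.

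By \eqref{lag}, $S_n=\sum_kI_{2k}(s_{n,2k})$, and the $k$-th term has variance at most $\|\mathcal{A}_n\|^2_{HS}/(4k^2)$. Here $s_{n,2k}=n^{m/2}\int a_n(z)\tau_z\,dV(z)$, where $\tau_z$ is a fixed linear combination of $2k$-fold tensor products of the vectors representing $\re\xi_n(z)$ and $\im\xi_n(z)$. Inner products of such vectors at $z$ and at $w$ are bounded by $|\rho_n(z,w)|$. Write $\rho_{\mu\nu}=\rho_n(z_\mu,z_\nu)$. For $0<j<2k$ we get
$$\|s_{n,2k}\otimes_js_{n,2k}\|^2\leq C_kn^{2m}\int_{E^4}|\rho_{12}\rho_{34}|^j|\rho_{23}\rho_{41}|^{2k-j}\prod_{\mu=1}^4|a_n(z_\mu)|\,dV(z_\mu).$$
The right side is at most $C_k\operatorname{tr}\mathcal{A}_n^4$, so it tends to zero. Every subsequence has a further subsequence along which the variances of all the terms converge, and by the uniform bound their limits add up to $\sigma^2$. Theorem \ref{chaos} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
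By Corollary \ref{cor}, Theorem \ref{B} applies with $T=dd^c\varphi$. Here $H\geq cI$ almost everywhere, so $\sigma^2<\infty$. This gives \eqref{main} and shows that (a) implies (c) and the CLT. Theorem \ref{equiv} shows that (b) and (c) are equivalent.

Finally, assume (c) and write
$$Q_n(\psi)=\iint\psi(z)\psi\Big(z+\frac v{\sqrt n}\Big)G(h_n(z,v))\,dV(v)dV(z).$$
By \eqref{tail}, the region $|v|>r$ contributes $O(1/r)$ for large $n$. Along the subsequences provided by (c), $h_n(z,v)\to H_z(v)$ for almost every $z\in E$ and all $v$. Dominated convergence on $|v|\leq r$ and \eqref{intG} now give (a).
\end{proof}

\begin{rem}\label{sharp}
Theorem \ref{B} fails if the left side of \eqref{dec} is only bounded. Let $g$ be the Gaussian entire function with covariance $e^{z\cdot\bar w}$, and put $f_n(z)=g(\sqrt nz)+g(-\sqrt nz)$. Then $K_n(z,w)=4\cosh(nz\cdot\bar w)$, so $u_n\to\frac12|z|^2$ and
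$$|\rho_n(z,w)|\leq e^{-n|z-w|^2/2}+e^{-n|z+w|^2/2}.$$
Thus $n^m\iint_{E\times E}|\rho_n|^2$ is bounded. But $f_n$ is even, so $\mathcal{Z}_n^\Phi=0$ whenever $\psi$ is odd.
\end{rem}

\section{Variance of simultaneous zeros}

We begin with an exact formula, valid for every weight satisfying \eqref{growth}. It is derived from the bipotential approach of Shiffman and Zelditch \cite{SZ1,SZ2}, with a chaos decomposition in each polynomial as in \cite{Guo}, by integrating by parts.

Fix $n$ and drop it from the notation. On $\C_z\times\C_w$ let $\partial_1,\partial_2$ denote $\frac i\pi\partial_z,\frac i\pi\partial_w$, and let $\dbar_1,\dbar_2$ denote $\dbar_z,\dbar_w$. We usually omit wedge signs. Put
$$t:=|\rho(z,w)|^2,\qquad D:=-\log t,\qquad M_{\mu\nu}:=\partial_\mu\dbar_\nu D,\qquad Y:=M_{11}M_{22}-M_{12}M_{21}.$$
Thus $M_{11}=2\omega(z)$ and $M_{22}=2\omega(w)$, where $\omega=\E[Z_f]$ is a smooth form. With $K=K(z,w)$,
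$$M_{12}=-K^{-1}\partial_1\dbar_2K+K^{-2}\partial_1K\,\dbar_2K.$$
The last term has square zero, so $K^{l+1}M_{12}^l$ is smooth, and so is $\overline K^{\,l+1}M_{21}^l$. Therefore the forms
$$\Omega_{N,r}:=t^NY^r(M_{11}M_{22})^{p-1-r},\qquad0\leq r<p,\quad N>r,$$
are smooth.

\begin{prop}\label{formula}
For a smooth real $(m-p,m-p)$ test form $\Phi$ and $\alpha=dd^c\Phi$,
$$\Var[\mathcal{Z}^\Phi_{n,p}]=\sum_{r=0}^{p-1}\sum_{N>r}C_{N,r}\iint\Omega_{N,r}\wedge\alpha(z)\wedge\alpha(w),\qquad C_{N,r}:=\frac1{4^pN^2}\binom p{r+1}\binom{N-1}r.$$
\end{prop}

\begin{proof}
For $\delta>0$, replace $\log|f^j|$ by the smooth psh function $\frac12\log(|f^j|^2+\delta K(z,z))$. This replaces $[Z_{f^j}]$ by $\omega+dd^cV_j$, where $V_j$ is $\frac12\log(|\xi^j|^2+\delta)$ minus its mean. Almost surely the divisors intersect properly. In that case the wedge products converge to the intersection current as $\delta\downarrow0$ \cite[Chapter III, \S4]{Dem}. Their local masses are bounded by a deterministic constant, because the potentials have logarithmic growth of order $n$. Hence the variances converge.

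We have $\log(x+\delta)=\int_0^\infty(e^{-s}-e^{-s(x+\delta)})\frac{ds}s$ and $\int_0^\infty e^{-sx}L_k(x)e^{-x}dx=s^k(1+s)^{-k-1}$. It follows that the covariance of $V_j$ is $\sum_{k\geq1}\gamma_kt^k$, where
$$\gamma_k=\frac14\Big(\int_0^\infty\frac{e^{-\delta s}s^{k-1}}{(1+s)^{k+1}}\,ds\Big)^2.$$
These numbers decrease rapidly in $k$, and they increase to $1/(4k^2)$ as $\delta\downarrow0$.

Expand $\bigwedge_j(\omega+dd^cV_j)$ and move one $dd^c$ onto $\Phi$ in each random term. Terms involving different sets of indices $j$ are uncorrelated. With $\mathcal{D}=\partial_1\dbar_1\partial_2\dbar_2$ and $\alpha^{(r)}=\omega^{p-1-r}\alpha$, a term with $r+1$ indices has variance
$$\sum_{k_0,\dots,k_r\geq1}\gamma_{k_0}\cdots\gamma_{k_r}\,I(k_0,\dots,k_r),$$
where
$$I(k_0,\dots,k_r):=\iint t^{k_0}\,\mathcal{D}t^{k_1}\cdots\mathcal{D}t^{k_r}\,\alpha^{(r)}(z)\alpha^{(r)}(w).$$
Each $I$ is non-negative, since it is the variance of the same term with the $V_j$ replaced by Laguerre polynomials of $|\xi^j|^2$. So we may let $\delta\downarrow0$ by monotone convergence. There are $\binom{N-1}r$ tuples with $k_0+\dots+k_r=N$. It therefore remains to show that
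\begin{equation}\label{I}
I(k_0,\dots,k_r)=\frac{k_0^2\cdots k_r^2}{N^2}\iint t^NY^r\alpha^{(r)}(z)\alpha^{(r)}(w).
\end{equation}

This is trivial for $r=0$, so let $r\geq1$. Put $a_\mu=\partial_\mu D$ and $b_\nu=\dbar_\nu D$. Since $\partial_1\partial_2D=\dbar_1\dbar_2D=0$, the forms $M_{\mu\nu}$ are annihilated by all four operators. Differentiation gives $\mathcal{D}t^k=k^2t^k(Y-kY_1+k^2Y_2)$, where
$$Y_1=a_1b_1M_{22}+a_2b_2M_{11}-a_1b_2M_{21}-a_2b_1M_{12},\qquad Y_2=a_1b_1a_2b_2.$$
The $a_\mu$ and $b_\nu$ are $1$-forms, so $Y_1^2=2YY_2$ and $Y_1Y_2=Y_2^2=0$. With $s=k_1+\dots+k_r$ we obtain
\begin{equation}\label{prod}
t^{k_0}\,\mathcal{D}t^{k_1}\cdots\mathcal{D}t^{k_r}=k_1^2\cdots k_r^2\,t^N(Y-sY_1+s^2Y_2)Y^{r-1}.
\end{equation}
On the other hand,
\begin{align*}
t^N(2Y-NY_1)Y^{r-1}&=\partial_1\big[t^N(b_1M_{22}-b_2M_{21})Y^{r-1}\big]\\
&\qquad+\partial_2\big[t^N(b_2M_{11}-b_1M_{12})Y^{r-1}\big],\\
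t^N(Y-NY_1+N^2Y_2)Y^{r-1}&=N^{-2}\,\mathcal{D}\big[t^NY^{r-1}\big].
\end{align*}
In each square bracket, the factor multiplying $t^N$ has poles of order at most $r+1\leq N$ in $K$ and in $\overline K$. So the brackets are smooth. As $\alpha^{(r)}$ is closed, both left sides pair to zero with $\alpha^{(r)}(z)\alpha^{(r)}(w)$. Under the integral we may thus replace $Y_1$ by $2Y/N$ and $Y_2$ by $Y/N^2$ in \eqref{prod}. This produces the factor $(1-s/N)^2=k_0^2/N^2$ and proves \eqref{I}.
\end{proof}

Next we describe the microstructure. For $|q|\leq e^{-2}$ put
$$\varpi_q(z):=1-\frac{2\sqrt e\,q}{1+q^2}\cos(2\re z_1),\qquad\Theta_q(s):=\sum_{l\in\mathbb{Z}}q^{|l|}e^{-l^2/2}e^{ils}.$$
For real $q$ we have $\frac12\leq\varpi_q\leq\frac32$. The reproducing kernel of the entire functions in $L^2(\varpi_qe^{-|z|^2}dV)$ is then
\begin{equation}\label{model}
K^q(z,w)=\pi^{-m}\,\frac{1+q^2}{1-q^2}\,e^{z\cdot\bar w}\,\Theta_q(z_1+\bar w_1).
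\end{equation}
Indeed, the operator $Sf(z)=e^{iz_1-1/2}f(z_1+i,z_2,\dots,z_m)$ is unitary on the Fock space, and the Toeplitz operator with symbol $e^{2i\re z_1}$ equals $e^{-1/2}S$. So the Toeplitz operator with symbol $\varpi_q$ is $(1-qS)(1-qS^{-1})/(1+q^2)$. Its inverse is $\frac{1+q^2}{1-q^2}\sum_lq^{|l|}S^l$, and applying this to $\pi^{-m}e^{z\cdot\bar w}$ gives \eqref{model}.

Define $t_q=K^q(z,w)K^q(w,z)/(K^q(z,z)K^q(w,w))$, and construct the forms $\Omega^q_{N,r}$ from $t_q$ as above. These objects make sense for small complex $q$ and are holomorphic in $q$. They are invariant under simultaneous translation of $z$ and $w$ by vectors $a$ with $\re a_1\in\pi\mathbb{Z}$. For a real $(m-p+1,m-p+1)$ form $\alpha$ with constant coefficients, set
\begin{equation}\label{Bq}
\mathcal{B}_q(\alpha):=\sum_{r=0}^{p-1}\sum_{N>r}C_{N,r}\ \mathcal{M}\!\int_{\C}\frac{\Omega^q_{N,r}\wedge\alpha(z)\wedge\alpha(w)}{dV(z)\,dV(w)}\,dV(w),
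\end{equation}
where $\mathcal{M}$ is the mean over $\re z_1\in[0,\pi]$. This is a quadratic form in $\alpha$.

\begin{lem}\label{second}
There is $q_0>0$ such that $\mathcal{B}_q$ is holomorphic for $|q|<q_0$. It has an expansion $\mathcal{B}_q=\mathcal{B}_0+q^2\mathcal{B}'+O(q^4)$, and $\mathcal{B}'(\alpha_0)<0$.
\end{lem}

\begin{proof}
Write $v=z-w$ and $v_1=x+iy$, so that $\im(z_1+\bar w_1)=y$. From the inequality $|ly|-\frac12l^2\leq\frac12y^2-|y|+|l|+\frac12$ we get
$$e^{-|v|^2/2}\,|\Theta_q^{(j)}(z_1+\bar w_1)|\leq Ce^{-|v|},\qquad j=0,1,2.$$
For small $q$, the function $\Theta_q$ is close to $1$ on the real axis. So $t_q$ and the coefficients of $\Omega^q_{r+1,r}$ are $O(e^{-2|v|})$. For bounded $v$ we have $\log t_q=-|v|^2+O(|q||v|^2)$, since the error is a second difference of $\log\Theta_q$. Thus, for small $q_0$ and some $c_1>0$,
\begin{equation}\label{tq}
|t_q|\leq e^{-c_1\min(|v|^2,1)}.
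\end{equation}
As $\Omega^q_{N,r}=t_q^{N-r-1}\Omega^q_{r+1,r}$, the integrals in \eqref{Bq} are $O(N^{-m})$. Since $C_{N,r}=O(N^{m-3})$, the series converges uniformly in $q$. So $\mathcal{B}_q$ is holomorphic, and its Taylor coefficients may be computed under the sum and the integral. It is even in $q$ because $\Theta_{-q}(s)=\Theta_q(s+\pi)$.

To evaluate it at $\alpha_0$, put $\Lambda=1+(\log\Theta_q)''$ and
$$e_j=\tfrac i\pi dz_jd\bar z_j,\quad e_j'=\tfrac i\pi dw_jd\bar w_j,\quad\eta_j=\tfrac i\pi dz_jd\bar w_j,\quad\eta_j'=\tfrac i\pi dw_jd\bar z_j.$$
Then
\begin{align*}
M_{11}&=\Lambda(z_1+\bar z_1)e_1+\textstyle\sum_{j>1}e_j,&-M_{12}&=\Lambda(z_1+\bar w_1)\eta_1+\textstyle\sum_{j>1}\eta_j,\\
M_{22}&=\Lambda(w_1+\bar w_1)e'_1+\textstyle\sum_{j>1}e'_j,&-M_{21}&=\Lambda(w_1+\bar z_1)\eta'_1+\textstyle\sum_{j>1}\eta'_j.
\end{align*}
A monomial in these forms which completes $\alpha_0(z)\alpha_0(w)$ to a volume form consists of $\eta_1\eta_2'$ or $\eta_2\eta_1'$, together with $e_je_j'$ or $\eta_j\eta_j'$ for each $3\leq j\leq p$. We have $-\eta_j\eta_j'=e_je_j'$. Also, $-\eta_1\eta_2'=(\frac i\pi dz_1d\bar z_2)(\frac i\pi dw_2d\bar w_1)$, so $-\eta_1\eta_2'\,\alpha_0(z)\alpha_0(w)\prod_{j=3}^pe_je_j'$ is a positive volume form. The same is true with $\eta_2\eta_1'$ in place of $\eta_1\eta_2'$. Expanding $Y^r$ in powers of $-M_{12}M_{21}$, we conclude that
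$$\Omega^q_{N,r}\,\alpha_0(z)\alpha_0(w)=A_r\,t_q^N\,\frac{\Lambda(z_1+\bar w_1)+\Lambda(w_1+\bar z_1)}2\,dV(z)dV(w),$$
where the constants $A_r$ are independent of $q$ and $N$, with $A_0=0$ and $A_r>0$ for $1\leq r<p$.

Integrating out $w_2,\dots,w_m$ gives $\mathcal{B}_q(\alpha_0)=\sum_{N\geq2}\lambda_NJ_N(q)$. Here the constants $\lambda_N$ are positive and, in one complex variable,
$$J_N(q)=\mathcal{M}\,\frac N\pi\int_{\mathbb{C}}t_q^N\,\frac{\Lambda(z+\bar w)+\Lambda(w+\bar z)}2\,dV(w).$$
Let $\varepsilon=q/\sqrt e$ and $\vartheta=\re(z+w)$. For fixed $v$, the mean $\mathcal{M}$ is the mean over $\vartheta\in[0,2\pi]$. We have
$$\log\Theta_q(s)=2\varepsilon\cos s+\varepsilon^2(c'+c''\cos2s)+O(\varepsilon^3)$$
with constants $c',c''$. The constant $c'$ drops out of $t_q$ and $\Lambda$, and the terms linear in $c''$ have mean zero. So the coefficient of $\varepsilon^2$ in $J_N$ is determined by the first order terms
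\begin{align*}
\log t_q&=-|v|^2+4\varepsilon\cos\vartheta\,(\cosh y-\cos x)+\cdots,\\
\tfrac12\big(\Lambda(z+\bar w)+\Lambda(w+\bar z)\big)&=1-2\varepsilon\cos\vartheta\cosh y+\cdots.
\end{align*}
This coefficient equals
\begin{multline*}
\frac N\pi\iint e^{-N(x^2+y^2)}\big[4N^2(\cosh y-\cos x)^2-4N\cosh y\,(\cosh y-\cos x)\big]dx\,dy\\
=4N^2\big(\cosh\tfrac1N-1\big)-2N\big(e^{1/N}-1\big)=2N^2\big(e^{1/N}-1\big)\big(1-e^{-1/N}-\tfrac1N\big).
\end{multline*}
It is negative for every $N$. Hence $\mathcal{B}'(\alpha_0)<0$.
\end{proof}

We now insert this microstructure with a slowly varying amplitude. For a real function $q\in\mathscr{C}_c^\infty(\mathbb{B})$ put
\begin{equation}\label{weights}
\varphi_n(z):=\frac{|z|^2}2-\frac1{2n}\log\varpi_{q(z)}(\sqrt nz).
\end{equation}
The second term is $O(1/n)$ and is supported in $\supp q$. Its second derivatives are bounded by $C\sup|q|+O(n^{-1/2})$, and its third derivatives are $O(\sqrt n)$. After decreasing $q_0$, we therefore have $\frac14dd^c|z|^2\leq dd^c\varphi_n\leq dd^c|z|^2$ for $\sup|q|<q_0$ and large $n$. The function equal to $\varphi_n$ on $\mathbb{B}$ and to $\frac12+\log|z|$ elsewhere is then psh and lies below $\varphi_n$. So $\varphi_n^e=\varphi_n$ on $\mathbb{B}$, and the assumptions of Theorem \ref{A} hold with $U=\mathbb{B}$.

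\begin{prop}\label{homog}
Let $\sup|q|<q_0$, and let $\Phi$ be a smooth real $(m-p,m-p)$ form with compact support in $\mathbb{B}$. For the weights \eqref{weights},
$$n^{m+2-2p}\Var[\mathcal{Z}^\Phi_{n,p}]\to\int\mathcal{B}_{q(z)}\big(dd^c\Phi(z)\big)\,dV(z).$$
\end{prop}

\begin{proof}
\textbf{Step 1: local limits.} Let $z^n\to z\in\mathbb{B}$ with $\sqrt n\re z^n_1\in\pi\mathbb{Z}$. The map
\begin{equation}\label{gauge}
P\mapsto n^{-m/2}P(z^n+v/\sqrt n)\,e^{-n|z^n|^2/2-\sqrt n\,v\cdot\overline{z^n}}
\end{equation}
sends $\pn$ isometrically onto a space $\mathcal{V}_n$ of entire functions in $L^2(\varpi^ne^{-|v|^2}dV)$. Here $\frac12\leq\varpi^n\leq\frac32$ and $\varpi^n\to\varpi_{q(z)}$ pointwise.

For fixed $w$, the function $e^{v\cdot\bar w}$ corresponds under \eqref{gauge} to a multiple of $\zeta\mapsto e^{n\zeta\cdot\bar a}$, where $a=z^n+w/\sqrt n$. In the norm of $L^2(e^{-n|\zeta|^2}dV)$, the squared relative error of its Taylor polynomial of degree $n$ is $e^{-n|a|^2}\sum_{j>n}(n|a|^2)^j/j!$. This tends to zero because $|z|<1$. Hence every element of the Fock space is a limit of elements of $\mathcal{V}_n$.

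Let $k_n$ be the reproducing kernel of $\mathcal{V}_n$ at $w$, and let $k=K^{q(z)}(\cdot,w)$. Choose $k_n'\in\mathcal{V}_n$ converging to $k$. Uniformly in $g\in\mathcal{V}_n$,
$$\int g\,\overline{(k_n-k_n')}\,\varpi^ne^{-|v|^2}dV=\int g\,\overline{(\varpi_{q(z)}k-\varpi^nk_n')}\,e^{-|v|^2}dV=o(\|g\|).$$
Taking $g=k_n-k_n'$ shows that $k_n\to k$ in norm. The kernels are locally bounded, so they converge to $K^{q(z)}$ locally uniformly with all derivatives.

Let $X=\supp\Phi$. For $z\in X$, let $\omega_{n,N,r}(z,v)$ be the vector of coefficients of $n^{2-2p}\Omega_{N,r}$ at the point $(z,z+v/\sqrt n)$. Every $z$ lies within $\pi/\sqrt n$ of a point with $\sqrt n\re z_1\in\pi\mathbb{Z}$. By compactness and the invariance of the model, it follows that
\begin{equation}\label{two}
\omega_{n,N,r}(z,v)-\Omega^{q(z)}_{N,r}(\sqrt nz,\sqrt nz+v)\to0
\end{equation}
uniformly for $z\in X$ and bounded $v$. Likewise, $t(z,z+v/\sqrt n)-t_{q(z)}(\sqrt nz,\sqrt nz+v)\to0$ together with its $v$-derivatives.

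\medskip
\textbf{Step 2: domination.} Near $X$ we have $B_n\asymp n^m$, by \eqref{loc2} and comparison with the Fock space. Let $z$ and $w=z+v/\sqrt n$ lie in $X$. Normalize the first variable of $K_n$ at $z$ and the second at $w$, as in \eqref{gauge}. On a product of unit balls, the resulting kernel is comparable in modulus to $|\rho_n|$. The entries of $\omega_{n,r+1,r}$ are homogeneous polynomials of degree $2r+2$, with bounded coefficients, in this kernel, its derivatives and their conjugates. Cauchy's estimates therefore give
$$t(z,w)+|\omega_{n,r+1,r}(z,v)|\leq C\iint_{|v'|,|v''|\leq1}\Big|\rho_n\Big(z+\frac{v'}{\sqrt n},w+\frac{v''}{\sqrt n}\Big)\Big|^2dV(v')dV(v'').$$
The right side is bounded. Apply \eqref{tail} on a compact neighborhood of $X$. For each large fixed $R$ and all large $n$, it shows that the right side is $O(1/R)$ on $|v|>R$, both pointwise and after integration in $v$. Here and below, $v$ is restricted by $w\in X$.

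In particular, $t\leq\frac12$ for $|v|>R_1$ if $R_1$ is large. The function $1-t$ vanishes to second order at $v=0$. So Step 1 and \eqref{tq} give $t\leq e^{-c_2\min(|v|^2,1)}$ for some $c_2>0$ and all large $n$. Since $\omega_{n,N,r}=t^{N-r-1}\omega_{n,r+1,r}$, we obtain, uniformly in $z\in X$ and $N$,
$$\int|\omega_{n,N,r}(z,v)|\,dV(v)\leq\frac C{N^m},\qquad\limsup_n\int_{|v|>R}|\omega_{n,N,r}(z,v)|\,dV(v)\leq\frac CR.$$

Now substitute $w=z+v/\sqrt n$ in Proposition \ref{formula}. Since $C_{N,r}=O(N^{m-3})$, these bounds allow us to restrict to bounded $N$ and $v$. There we use \eqref{two} and replace $dd^c\Phi(w)$ by $dd^c\Phi(z)$. What remains has the form $\int F(z,\sqrt n\re z_1)\,dV(z)$, where $F$ is continuous, compactly supported in $z$, and $\pi$-periodic in its second argument. Such an integral converges to the integral of the mean of $F$ over a period. This is the assertion.
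\end{proof}

\begin{proof}[Proof of Theorem \ref{Cthm}]
Unitary changes of coordinates preserve $\pn$ and the weight $\frac12|z|^2$. So we may assume that $dd^c\Phi(z^0)$ is a non-zero multiple of $\alpha_0$ for some $z^0\in\mathbb{B}$. By Lemma \ref{second} and continuity, there are a ball $W\Subset\mathbb{B}$ around $z^0$ and constants $c_3>0$ and $0<q_1<q_0$ such that
$$\mathcal{B}_s(dd^c\Phi(z))\leq\mathcal{B}_0(dd^c\Phi(z))-c_3s^2\qquad\text{for }z\in W,\ -q_1\leq s\leq q_1.$$
Take a real $q\in\mathscr{C}^\infty_c(W)$ with $0<\sup|q|\leq q_1$. We have already checked that the weights \eqref{weights} have the stated properties. Apply Proposition \ref{homog} to $q$ and to the zero function, which gives the weight $\frac12|z|^2$. The first limit is smaller than the second by at least $c_3\int q^2dV>0$.
\end{proof}

\end{document}
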